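\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One-shot sequential decoding of a classical-quantum channel\\
without a non-commutative union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver who tests codewords one at a time disturbs the received state with
every test. Wilde proved that such a receiver nevertheless attains a one-shot
rate given by the hypothesis testing relative entropy, up to an additive
correction, for any classical-quantum channel under the average error
criterion. His proof and its later refinements dilate the tests to projectors
and then invoke a non-commutative union bound. We give a short, self-contained
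proof that needs neither step. For independently drawn codewords, the product
of the operators for the ``no'' outcomes averages to a power of a single
positive operator. Bernoulli's inequality and the positivity of two squares
then give the theorem, with a smaller correction term than the original. The
argument applies both to a decoder built from square-root Kraus operators and
to Wilde's own decoder.

\medskip\noindent\textbf{Keywords:} sequential decoding, one-shot capacity,
hypothesis testing relative entropy, random coding
\end{abstract}

\section{Introduction}
\label{sec:intro}

To prove a coding theorem for a channel with quantum outputs, one must exhibit
a measurement that identifies the message. \citet{Hol98} and \citet{SW97} used
a single measurement built from the entire codebook, the ``pretty-good''
measurement. Lloyd, Giovannetti, and Maccone later showed that the Holevo rate
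of a memoryless channel can also be reached by examining the codewords one by
one \citep{LGM11,GLM12}. Given codewords $x_1,\ldots,x_M$, a sequential decoder
works as follows:
\begin{enumerate}
\item For $j=1,2,\ldots,M$ in turn, apply a binary measurement that asks
whether $x_j$ was sent.
\item At the first ``yes,'' stop and output $j$.
\item If all $M$ answers are ``no,'' report an error.
\end{enumerate}

\citet{W13} carried this strategy over to the one-shot regime, in which an
arbitrary channel $W:x\mapsto\rho_x$ is used once. His main theorem says that
sequential decoding with average error probability at most $\varepsilon$
achieves
\begin{equation}
C^{\varepsilon}(W)\geq\max_{p_X}
D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)
-\log_2\frac{1}{\varepsilon^2/4-\varepsilon'},
\qquad 0\leq\varepsilon'<\varepsilon^2/4,
\label{eq:wilde}
\end{equation}
in the notation recalled in Section~\ref{sec:review}. The proof has three
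parts. Naimark's theorem turns each test into a projector on a larger space.
The non-commutative union bound of \citet{S11} controls the resulting product
of projectors. Finally, the random coding argument of \citet{WR12} relates the
error to hypothesis testing.

Later work improved the second part. \citet{Gao15} removed a square root from
Sen's bound, and \citet{OMW19} added a tunable parameter and derived a sharper
form of (\ref{eq:wilde}). \citet{OV21} found a short proof of both of these
union bounds, which \citet{A21} related to Sen's. The simplest previous proofs
of Wilde's theorem that we know use the argument of Sen or that of O'Donnell
and Venkateswaran as the second part. Both arguments follow the state through
an arbitrary sequence of projections and accumulate the change in a distance or
a fidelity. A stronger capacity bound has a short proof due to \citet{C23}, but
its decoder is the pretty-good measurement, so it makes no statement about
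sequential decoding.

A union bound handles every sequence of tests, whereas the coding theorem only
calls for a random sequence. Here we take advantage of this difference, with
the following results:
\begin{enumerate}
\item The first two parts of the proof can be dropped. Once we average over the
codebook, the only inequalities needed are the positivity of two squares and
elementary inequalities for numbers in $[0,1]$. No intermediate state of the
decoder enters the analysis.
\item Nothing is lost in the coding theorem. We obtain (\ref{eq:wilde}) with
$\varepsilon/2$ in place of $\varepsilon^2/4$, and this bound holds for Wilde's
original decoder as well.
\end{enumerate}

The idea of averaging a product of ``no'' operators into a power of their mean
is due to \citet{GLM12}, whose argument is the closest to ours. They estimate
that power by a binomial expansion, using typical projectors that commute with
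the codeword states and obey eigenvalue bounds; \citet{XW11} list the
hypotheses involved. A general one-shot test need not satisfy them.
\citet{BB22} also compare randomly chosen projective measurements with a power
of their mean, in the setting of event learning, and they use a Bernoulli-type
estimate for it. Absorbing cross terms by completing a square is familiar from
the proof of the inequality of \citet{HN03}. Our contribution is to observe
that these elementary devices suffice for arbitrary tests, and hence for the
one-shot theorem. We claim a simpler proof, and no new record for the
achievable rate.

Section~\ref{sec:review} fixes definitions and notation.
Section~\ref{sec:main} proves the theorem, comments on the proof, and then
treats the decoder with probe systems.

\section{Review}
\label{sec:review}

\subsection{Codes for a classical-quantum channel}

A classical-quantum channel $W$ assigns to each letter $x$ of a finite alphabet
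a state $\rho_x$ of a finite-dimensional system $B$ (finiteness is inessential;
see Remark~\ref{rem:dim}). A code of size $M$ consists of codewords
$x_1,\ldots,x_M$ and a decoding measurement on $B$. If $\Lambda_m$ is the POVM
element for the output $m$, then the average error probability is
\begin{equation}
p_e\equiv\frac1M\sum_{m=1}^M\Tr\{(I-\Lambda_m)\rho_{x_m}\}.
\end{equation}
This is the error criterion in the proofs of \citet{WR12} and \citet{W13}. The
$\varepsilon$-one-shot capacity $C^\varepsilon(W)$ is the supremum of
$\log_2M$ over codes with $p_e\leq\varepsilon$.

\subsection{Hypothesis testing}

The hypothesis testing relative entropy \citep{BD10,WR12} is
\begin{equation}
D_H^{\varepsilon'}(\rho\|\sigma)\equiv-\log_2\min\big\{\Tr\{Q\sigma\}:
0\leq Q\leq I,\ \Tr\{Q\rho\}\geq1-\varepsilon'\big\}.
\label{eq:DH}
\end{equation}
Given an input distribution $p_X$, put
$\rho_{XB}\equiv\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_x$, so that
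$\rho_B=\sum_xp_X(x)\rho_x$. Let $Q$ attain the minimum in (\ref{eq:DH}) for
the pair $\rho_{XB}$, $\rho_X\otimes\rho_B$, and define the following operators
on $B$:
\begin{equation}
A_x\equiv\langle x|_X\,Q\,|x\rangle_X,\qquad
\bar A\equiv\sum_xp_X(x)A_x.
\end{equation}
Then $0\leq A_x\leq I$. Both states are block diagonal in $x$, so writing out
the two traces in (\ref{eq:DH}) gives
\begin{equation}
\sum_xp_X(x)\Tr\{(I-A_x)\rho_x\}\leq\varepsilon',\qquad
\Tr\{\bar A\rho_B\}=\beta\equiv
2^{-D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)}.
\label{eq:test}
\end{equation}

\section{Sequential decoding of a random codebook}
\label{sec:main}

We now prove the coding theorem. To test a codeword $x$, the receiver performs
the binary measurement with Kraus operators $\sqrt{A_x}$ for ``yes'' and
$K_x\equiv\sqrt{I-A_x}$ for ``no.'' Since $t\leq\sqrt t\leq1$ on $[0,1]$, we
have
\begin{equation}
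0\leq I-A_x\leq K_x\leq I.
\label{eq:K}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $W$ be a classical-quantum channel, $0<\varepsilon<1$, and
$0\leq\varepsilon'<\varepsilon/2$. For every distribution $p_X$, there is a
code with a sequential decoder whose average error probability is at most
$\varepsilon$ and whose size $M$ satisfies
\begin{equation}
\log_2M\geq D_H^{\varepsilon'}(\rho_{XB}\|\rho_X\otimes\rho_B)
-\log_2\frac{1}{\varepsilon/2-\varepsilon'}.
\label{eq:main}
\end{equation}
In particular, sequential decoding achieves \eqref{eq:wilde} whenever
$\varepsilon'<\varepsilon^2/4$.
\end{theorem}

\begin{proof}
Draw $x_1,\ldots,x_M$ independently from $p_X$. The decoder outputs $m$ when it
sees $m-1$ answers ``no'' and then a ``yes.'' Hence, for a fixed $m$,
\begin{equation}
\Lambda_m=T^\dagger AT,\qquad\text{where}\quad
A\equiv A_{x_m},\quad T\equiv K_{x_{m-1}}\cdots K_{x_1},
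\end{equation}
and $T=I$ if $m=1$.

Let $\E_{<m}$ denote the expectation over $x_1,\ldots,x_{m-1}$ with $x_m$ held
fixed. By independence, $\E_{<m}T=\bar K^{m-1}$, where
$\bar K\equiv\sum_xp_X(x)K_x$. Put $D\equiv I-\bar K^{m-1}$, an operator that
does not depend on the codebook. By (\ref{eq:K}), the spectrum of $\bar K$ lies
in $[0,1]$, where Bernoulli's inequality $1-t^{m-1}\leq(m-1)(1-t)$ holds. Thus
$0\leq D\leq I$ and, using (\ref{eq:K}) once more,
\begin{equation}
D\leq(m-1)(I-\bar K)\leq(m-1)\bar A.
\label{eq:D}
\end{equation}

Expanding $(I-T)^\dagger A(I-T)\geq0$ gives
$T^\dagger AT\geq AT+T^\dagger A-A$. The right-hand side is of first order in
$T$, so averaging it just replaces $T$ and $T^\dagger$ by $I-D$. With
$N\equiv I-A$, we find
\begin{align}
\E_{<m}\{I-\Lambda_m\}&\leq N+AD+DA\nonumber\\
&=N+2D-(ND+DN)\nonumber\\
&\leq2N+3D.
\label{eq:key}
\end{align}
The last step holds because $(N+D)^2\geq0$ gives
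$-(ND+DN)\leq N^2+D^2\leq N+D$.

Take the trace of (\ref{eq:key}) against $\rho_{x_m}$ and average over $x_m$.
By (\ref{eq:test}) and (\ref{eq:D}), the expected error probability for message
$m$ is at most
$2\varepsilon'+3\Tr\{D\rho_B\}\leq2\varepsilon'+3(m-1)\beta$. Averaging over
$m$ gives
\begin{equation}
\E\,p_e\leq2\varepsilon'+\tfrac32(M-1)\beta
\leq2\big(\varepsilon'+(M-1)\beta\big).
\label{eq:error}
\end{equation}
Choose $M=\lceil(\varepsilon/2-\varepsilon')/\beta\rceil$, which satisfies
(\ref{eq:main}).\footnote{We have $\beta>0$. Indeed,
$\beta\geq\sum_xp_X(x)^2\Tr\{A_x\rho_x\}$, and some term of this sum is
positive by (\ref{eq:test}), since $\varepsilon'<1$.}
Then $(M-1)\beta<\varepsilon/2-\varepsilon'$, so $\E\,p_e\leq\varepsilon$, and
some codebook has $p_e\leq\varepsilon$. Finally, (\ref{eq:wilde}) follows
because $p_X$ was arbitrary and $\varepsilon^2/4\leq\varepsilon/2$.
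\end{proof}

\begin{remark}
A tunable parameter costs no extra work. For $c>0$, the square
$(cN+D)^2\geq0$ gives $-(ND+DN)\leq cN+D/c$, so that (\ref{eq:error}) becomes
\begin{equation}
\E\,p_e\leq(1+c)\varepsilon'+\Big(1+\frac1{2c}\Big)(M-1)\beta.
\end{equation}
For $0<\eta<\varepsilon<1$, take $\varepsilon'=\varepsilon-\eta$ and
$c=\eta/(2\varepsilon')$. The right-hand side then equals
$\varepsilon-\eta/2+(\varepsilon/\eta)(M-1)\beta$, which is at most
$\varepsilon$ for $M=\lceil\eta^2/(2\varepsilon\beta)\rceil$. Sequential
decoding therefore achieves
\begin{equation}
C^\varepsilon(W)\geq D_H^{\varepsilon-\eta}(\rho_{XB}\|\rho_X\otimes\rho_B)
-\log_2(2\varepsilon/\eta^2)
\end{equation}
for every $p_X$. This implies the bound of \citet{OMW19} for unassisted
communication, which has $4\varepsilon/\eta^2$ in the logarithm. The factor of
two comes from averaging over $m$, which could be done in their argument too.
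\end{remark}

\begin{remark}
We have not proved a union bound in disguise. Inequality (\ref{eq:key}) holds
only on average, and it uses the mutual independence of the codewords. For a
fixed sequence of tests, or for codewords that are only pairwise independent,
our argument does not apply, while the union bounds cited in
Section~\ref{sec:intro} do.
\end{remark}

\begin{remark}
\label{rem:dim}
The proof also works for a countable alphabet and a separable Hilbert space,
with an infimum in (\ref{eq:DH}). All of the operators are bounded, and the
inequality $(M-1)\beta<\varepsilon/2-\varepsilon'$ is strict, so a nearly
optimal $Q$ suffices.
\end{remark}

\subsection{Decoding with probe systems}

Theorem~\ref{thm:main} is now fully proved. For completeness, we check that its
bound also holds for the particular measurements chosen by \citet{W13}. There,
the $j^{\text{th}}$ test is a projective measurement
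$\{\Pi_{x_j},I-\Pi_{x_j}\}$ on $B$ and a fresh probe $P_j$ prepared in the
state $|0\rangle$, where
$\langle0|_{P_j}\Pi_{x_j}|0\rangle_{P_j}=A_{x_j}$. The POVM element on $B$ for
the output $m$ is $\Lambda_m=G^\dagger G$, with
\begin{equation}
G\equiv\Pi_{x_m}(I-\Pi_{x_{m-1}})\cdots(I-\Pi_{x_1})\,
|0\rangle_{P_1}\cdots|0\rangle_{P_m}.
\end{equation}
Each probe is acted on by only one of the projectors, and so
\begin{equation}
G_0\equiv\langle0|_{P_1}\cdots\langle0|_{P_{m-1}}\,G
=\Pi_{x_m}|0\rangle_{P_m}\,T,\qquad
T\equiv(I-A_{x_{m-1}})\cdots(I-A_{x_1}).
\end{equation}
It follows that $\Lambda_m\geq G_0^\dagger G_0=T^\dagger A_{x_m}T$. The proof
of Theorem~\ref{thm:main} needs only such a lower bound on $\Lambda_m$,
together with (\ref{eq:K}). Since $K_x=I-A_x$ satisfies (\ref{eq:K}), the
bounds (\ref{eq:error}) and (\ref{eq:main}) hold for this decoder as well.

\end{document}
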